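\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\cK}{{\cal K}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cL}{{\cal L}}
\newcommand{\val}{\mathop{\rm val}\nolimits}
\newcommand{\uG}{\underline{G}}

\title{Multiscale strategy in asset trading games with transaction costs
and its minimax optimality for variation exponents between one and two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an asset trading game in continuous time in which the investor
pays a small proportional transaction cost $w$ and may use any leverage
that keeps him solvent. He knows only that the log price is continuous
and that its truncated variation is close to $Cc^{1-1/H}$ for scales $c$
in a wide range around $w$. For $1/2<H<1$ we prove that the largest log
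capital he can guarantee is asymptotically $G(H)Cw^{-1/H}$, with an
explicit function $G$, and we construct strategies attaining it. For
$0<H<1/2$ we give positive upper and lower bounds of the same order, whose
ratio tends to one as $H\uparrow1/2$. On both sides of $H=1/2$ the
constant vanishes like $\frac{27}{2}(H-\frac12)^4$. A mixture of our
strategies achieves the corresponding lower bound, along a sequence of
costs tending to zero, on every continuous path with variation exponent
$1/H>1$, $H\ne1/2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the game-theoretic probability of Shafer and Vovk \cite{SV}, a
statement about prices is proved by exhibiting a strategy which becomes
rich whenever the statement fails. We call the trader Investor, and we
call the player who chooses the price path Market. A central statement of
this kind is the $\sqrt{{\rm d}t}$-effect: Investor can force a
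nonconstant continuous path to have variation exponent two
(\cite{TKT1}, \cite{Vovk}).

Takeuchi, Kumon and Takemura \cite{TKT2} asked the quantitative question
behind this fact. How fast can the capital grow when the variation
exponent $p=1/H$ is not two? They observed the log price on a grid, which
yields a coin-tossing game. Under regularity conditions they showed that a
first-order Markovian strategy increases the log capital by the Kullback
divergence $D(2^{1-p}\|1/2)$ per round, and they asked what a longer
memory would achieve. Their rate refers to a grid which Investor imposes
on himself, and he can always gain more by refining it. What stops a real
investor from doing so is the cost of trading.

In this paper we put a proportional cost $w$ into the game. We impose no
grid, no bound on the memory, and no limit on leverage other than solvency.
Let $V(c)$ be the variation of the log price which remains when oscillations
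smaller than $c$ are ignored. Suppose that Market only promises
$V(c)\approx Cc^{1-p}$ for $c$ in a range around $w$. We let $w\to0$, and
then we let the range grow and the tolerance shrink. Our main result
(Theorem \ref{thm:main}) is that for $1/2<H<1$ the largest log capital
which Investor can guarantee is asymptotically $G(H)Cw^{-p}$, where
\begin{equation}
\label{eq:G}
G(H)=\frac{|1-s_p|^{p+1}\,|1+s_p-p|}{p\,s_p^{\,p}},
\qquad p=\frac1H,\qquad s_p=\sqrt{\frac{p(p-1)}2}.
\end{equation}
For $H<1/2$ we do not determine the constant. We prove that $G(H)$ is
still an upper bound, and we give a positive lower bound $\uG(H)$ such
that $\uG(H)/G(H)\to1$ as $H\uparrow1/2$. It follows that a small
deviation from the $\sqrt{{\rm d}t}$-effect is worth only its
\emph{fourth} power, whereas the frictionless rate of \cite{TKT2} is
quadratic in $H-1/2$. The lower bounds also have a version without any
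regularity condition. One mixture of strategies, which does not depend on
$H$, achieves them along a sequence $w\to0$ on every continuous path of
variation exponent $1/H\in(1,\infty)\setminus\{2\}$, with $V(w)/w$ in place
of $Cw^{-p}$ (Theorem \ref{thm:every}).

Our strategy remembers the sizes of all unfinished swings of the price in
a range of scales. From them it computes, by a continued fraction, a
hazard rate for the next reversal. Its log capital is a linear functional
of $V$, up to boundary terms. The key fact is that for $H>1/2$ it buys
only at the top of a rising swing and sells only at the bottom of a
falling one. Hence the cost acts exactly as a lengthening of every swing
by $w$. For the converse we let Market pass a martingale through a
hysteresis operator, which changes the sizes of the swings but keeps the
martingale between the bid and ask prices.

Our work draws on several fields. Transaction costs remove arbitrage from
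fractional Brownian motion (Guasoni \cite{Guasoni}), and optimal
portfolios in that model have shadow prices (Czichowsky, Peyre,
Schachermayer and Yang \cite{CPSY}). Sharp asymptotics for the same process
were recently obtained by Dolinsky \cite{Dolinsky} for frictionless
trading at equidistant times, and by Autran \cite{Autran} for a tracking
problem with proportional costs. These results concern a specified
distribution. We know of no earlier determination of the minimax growth
rate, with costs and unrestricted leverage, over a class of paths with
$H\neq1/2$. Truncated variation was studied by Picard \cite{Picard} and by
{\L}ochowski and Mi{\l}o\'s \cite{LM}. The play operator, its memory rules
and its superpositions are standard in the theory of hysteresis (Brokate
and Sprekels \cite{BS}). The distributions behind our strategies give
a separate weight to each size of swing. This idea comes from the growth
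of the Brownian forest (Pitman and Winkel \cite{PW}) and from the
box-ball measures of Ferrari and Gabrielli \cite{FG}, although we use none
of their results.

Section \ref{sec:prelim} defines the game and the function $V$. In Section
\ref{sec:strategy} we construct the multiscale strategies and evaluate
their capital. In Section \ref{sec:rate} we derive the growth rates,
construct Market's reply and state the main theorem. Section
\ref{sec:discussions} discusses the results and the remaining questions.

\section{Preliminaries on asset trading games with transaction costs}
\label{sec:prelim}

In this section we fix the protocol and collect the elementary facts on
the variation of a continuous path which we need.

\subsection{Protocol and prudent strategies}

Fix $T>0$ and $w\ge0$. Market chooses a positive continuous function $S$
on $[0,T]$ with $S(0)=1$, and we write $X=\log S$. Investor can sell at
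the bid price $S(t)$ and buy at the ask price $e^wS(t)$. A strategy
specifies the amount $M(t)$ of the asset which he holds, as a measurable
function of the path up to time $t$. We require $M$ to be right-continuous
and of finite variation, with $M(0-)=0$. Let $dM=dM^+-dM^-$ be the Jordan
decomposition. His cash $\beta$ and his capital $\cK$ are
\begin{align*}
\beta(t)&=1-\int_{[0,t]}e^wS\,dM^++\int_{[0,t]}S\,dM^-,\\
\cK(t)&=\beta(t)+\min\{M(t)S(t),\,M(t)e^wS(t)\}.
\end{align*}
Thus $\cK$ is what he would own after closing his position. A strategy is
\emph{prudent} if $\cK(t)\ge0$ for all $t$ and all paths. Since $\cK$ is
concave in $M$, a mixture of strategies earns at least the mixture of
their capitals. The Appendix shows that our results remain true if only
finitely many trades are allowed on each path.

Upper bounds will come from the usual argument with a consistent price
system (cf.\ \cite{GRS}).

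\begin{lemma}
\label{lem:cps}
Let $S$ be an adapted random path, and let $\tilde S$ be a continuous
local martingale with $S\le\tilde S\le e^wS$. Then $E\,\cK(T)\le1$ for
every prudent strategy.
\end{lemma}

\begin{proof}
Integration by parts gives
$0\le\cK\le\beta+M\tilde S\le1+\int M(t-)\,d\tilde S(t)$. The right-hand
side is a nonnegative local martingale starting at one.
\end{proof}

\subsection{Swings and truncated variation}

For $c>0$ we divide time into alternating \emph{down phases} and \emph{up
phases}, beginning with a down phase, and we define a function $Z_c=Z_c[X]$.
In a down phase $Z_c$ is the minimum of $X$ since the beginning of the
phase, and the phase ends when $X=Z_c+c$. In an up phase $Z_c+c$ is the
maximum of $X$ since the beginning of the phase, and the phase ends when
$X=Z_c$. We call the end of a phase a \emph{signal}. By uniform continuity
there are finitely many signals, so $Z_c$ is continuous and piecewise
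monotone. The map $X\mapsto Z_c$ is known as the play operator.

Let $V_t(c)$ be the total variation of $Z_c$ on $[0,t]$, and let
$V(c)=V_T(c)$. We write $V^X$ when the path has to be indicated. The
\emph{variation exponent} of $X$ is the infimum of the $r\ge1$ for which
$\sup\sum_i|X(t_i)-X(t_{i-1})|^r<\infty$, the supremum being over
partitions of $[0,T]$. The following facts are known
(\cite{BS}, \cite{LM}, \cite{Picard}). Short proofs are in the Appendix.

\begin{lemma}
\label{lem:play}
\begin{itemize}
\setlength{\itemsep}{0pt}
\item[(a)] $Z_c$ is the only continuous function $Z$ of finite variation
such that $Z(0)=X(0)$, $Z\le X\le Z+c$, $dZ^+$ is carried by $\{X=Z+c\}$
and $dZ^-$ is carried by $\{X=Z\}$.
\item[(b)] $Z_{c+d}=Z_d[Z_c]$. Consequently $0\le Z_c-Z_{c+d}\le d$ and
$dZ_{c+d}^\pm\le dZ_c^\pm$, and $V_t(c)$ is nonincreasing in $c$.
\item[(c)] $TV(c)\le V(c)\le TV(c)+c$, where
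$TV(c)=\sup\sum_i(|X(t_i)-X(t_{i-1})|-c)^+$ is the truncated variation.
\item[(d)] If $X$ is not constant, its variation exponent is
$1+\limsup_{c\downarrow0}\log V(c)/\log(1/c)$.
\end{itemize}
\end{lemma}

The ratio $TV(c)/c$ is the number of crossings of a grid of mesh $c$,
averaged over the position of the grid (see \cite{DLMP}). So $V(c)/c$
corresponds to the number of rounds of the coin-tossing game in
\cite{TKT2}, and $V(c)\approx Cc^{1-p}$ corresponds to the scaling of that
number assumed there.

\section{Memory of the price path and multiscale strategies}
\label{sec:strategy}

We first construct a family of strategies and compute their capital
without costs. We then single out the members which can be implemented
with costs. Throughout this section we fix $0<c_0<b$ and a positive
Lipschitz function $q$ on $[c_0,b]$, called the \emph{weight}. Phases and
signals refer to $Z=Z_{c_0}$. We use $x=V_t(c_0)$ as a clock. Upper signs
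refer to up phases and lower signs to down phases.

\subsection{Unfinished swings and the hazard rate}

Investor keeps a list $b>\ell_1>\dots>\ell_n\ge c_0$, which is initially
empty, and updates it as follows.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item[1)] At each signal he appends the entry $c_0$.
\item[2)] Between signals the last entry, if there is one, grows at unit
speed in the clock $x$.
\item[3)] If the last two entries become equal, both are deleted. If the
only entry reaches $b$, it is deleted.
\end{itemize}

\begin{lemma}
\label{lem:memory}
For $c\in[c_0,b]$, $V_t(c)$ equals the amount of clock time up to $t$
during which the list is empty or $\ell_n>c$.
\end{lemma}

\begin{proof}
Put $f(c)=Z-Z_c$ on $[c_0,b]$. We claim that $f$ is piecewise linear, with
slopes alternating between $0$ and $1$ and changing at the entries of the
list, and that the slope of the piece starting at $c_0$ is $1$ in up phases
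and $0$ in down phases. This holds at time $0$. Rule 1) preserves it by
inserting a piece of length zero. By Lemma \ref{lem:play}(b), a rise of
$Z$ by $d$ replaces $f(c)$ by $\min\{f(c)+d,c-c_0\}$, and a fall by $d$
replaces it by $(f(c)-d)^+$. In both cases the first piece grows at unit
speed at the expense of the second, until the second disappears. These are
rules 2) and 3), so the claim holds. The same formulas show that $Z_c$
moves with $Z$ if $c$ lies in the first piece, and rests otherwise.
\end{proof}

Given the list, define a function $r(c)$ downwards from $r(b)=q(b)$.
Between the entries let $r'=-q^2$. At an entry $\ell_i$, replace the value
$r_i$ reached from above by $q(\ell_i)^2/r_i$. Let $\rho$ be the final
value at $c_0$. Thus
\begin{equation}
\label{eq:rho}
\rho=
\begin{cases}
q(b)+\int_{c_0}^bq^2\,dc,&\text{if } n=0,\\[1mm]
q(\ell_n)^2/r_n+\int_{c_0}^{\ell_n}q^2\,dc,&\text{if } n\ge1.
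\end{cases}
\end{equation}
Rule 1) replaces $\rho$ by $q(c_0)^2/\rho$. Under rule 2), the values
$r_1,\dots,r_{n-1}$ are constant and $dr_n/dx=-q(\ell_n)^2$. Rule 3) does
not change $\rho$, because the replacement is an involution and the
replacement at $b$ fixes $q(b)$. Investor will regard $\rho$ as the hazard
rate of the next signal per unit of clock time.

\subsection{Capital process of the multiscale strategy}

Define $a>0$ by $q(c_0)=1/(2\sinh(a/2))$, and put
\[
h_\pm=q(c_0)e^{\pm a/2},\qquad h=q(c_0)\cosh(a/2).
\]
Then $h_+=1/(1-e^{-a})$, $h_-=1/(e^a-1)$ and $h_\pm=h\pm\frac12$. For a
constant $\gamma>0$ consider the \emph{reference price}
\[
\hat S=\gamma e^{Z+a}\ \text{ in up phases},\qquad
\hat S=\gamma e^{Z}\ \text{ in down phases}.
\]
It moves continuously in the direction of the phase, and at a signal it
jumps back by the factor $e^{\mp a}$. The hazard rates $h_\pm$ would make
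it a martingale. Define $M$ and $W$ by
\begin{equation}
\label{eq:M}
\pi=h_\pm-\rho,\qquad M=\pm\frac{\pi W}{\hat S},\qquad
dW=M(t-)\,d\hat S,\qquad W(0)=1.
\end{equation}
Between signals $d\log W=(h_\pm-\rho)\,dx$. At a signal $W$ is multiplied
by $\rho/h_\pm$, evaluated just before the signal. Hence $W$ is positive,
and it is the likelihood ratio of the hazard rate $\rho$ to the risk
neutral one, as for the Bayesian strategies of \cite{TKT2}.

\begin{proposition}
\label{prop:W}
The function $M$ is continuous and of finite variation on $[0,T]$, and it
changes only when $Z$ moves. Put $J=\int_{c_0}^b(q+|q'|/q)\,dc$ and
\begin{equation}
\label{eq:Lambda}
\Lambda_q(V)=hV(c_0)-q(b)V(b)-\int_{c_0}^b\Big(q^2V+\frac{q'}{q}V'\Big)dc .
\end{equation}
Then for every path and every $t$ we have $|\log(\rho/q(c_0))|\le J$ and
\begin{equation}
\label{eq:W}
\Big|\log W(t)-\Lambda_q(V_t)-\frac12\log\frac{\hat S(t)}{\hat S(0)}\Big|
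\le J(1+e^J).
\end{equation}
\end{proposition}

\begin{proof}
Consider a signal which ends an up phase. Using $q(c_0)^2=h_+h_-$ and
$h_+e^{-a}=h_-$, the new holding is
\[
-\Big(h_--\frac{h_+h_-}{\rho}\Big)\frac{W\rho/h_+}{\hat Se^{-a}}
=(h_+-\rho)\frac W{\hat S},
\]
which is the old holding. The other kind of signal is treated in the same
way. Between signals $M$ is a Lipschitz function of $x$. This proves the
first assertion.

Let $z(c)=\log(r(c)/q(c))$. Then $z(b)=0$, $z$ changes sign at each entry,
and $-z'=qe^{-z}+q'/q$ elsewhere. As $c$ decreases, $|z|$ therefore grows
at a rate of at most $q+|q'|/q$. So $|z|\le J$, which includes the bound on
$\rho$, and the continuous part of $z$ has total variation at most $Je^J$.
Put $z_i=\log(r_i/q(\ell_i))$ and $F=\sum_{i=1}^nz_i$. Since
$|z_i+z_{i+1}|$ is at most the variation of $z$ on $(\ell_{i+1},\ell_i)$,
pairing consecutive terms gives $|F|\le J(1+e^J)$.

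It remains to show that
$\Theta=\log W-F-\frac12\log(\hat S/\hat S(0))$ equals $\Lambda_q(V_t)$.
At a signal the three quantities $\log W$, $F$ and $\frac12\log\hat S$ jump
by $\log(\rho/q(c_0))\mp a/2$, by $\log(\rho/q(c_0))$ and by $\mp a/2$. Rule
3) deletes two terms of $F$ with sum zero, or one term equal to zero. Thus
$\Theta$ is continuous, and $\Theta(0)=0$. Under rule 2) with $n\ge1$ we have
$dF/dx=-q(\ell_n)^2/r_n-(q'/q)(\ell_n)$. By (\ref{eq:rho}),
\[
\frac{d\Theta}{dx}=
\begin{cases}
h-\int_{c_0}^bq^2\,dc-q(b),&\text{if } n=0,\\[1mm]
h-\int_{c_0}^{\ell_n}q^2\,dc+(q'/q)(\ell_n),&\text{if } n\ge1.
\end{cases}
\]
By Lemma \ref{lem:memory}, the clock time with $n=0$ is $V_t(b)$, and the
occupation measure of $\ell_n$ is $-dV_t(c)$. This measure has a density,
since $\ell_n$ moves at unit speed. Integrating the last display gives
(\ref{eq:Lambda}).
\end{proof}

Suppose now that $w=0$, $a=c_0$ and $\gamma=1$. Then $\hat S=S$ at time $0$
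and whenever $Z$ moves. All trades take place at $\hat S$, so
$\beta=W-M\hat S$ and $\cK=W+M(S-\hat S)$. The price $S$ lies between $\hat S$ and
$e^{\mp a}\hat S$, so $\cK$ lies between $W$ and $W\rho/h_\pm$. Hence the
strategy is prudent and
\begin{equation}
\label{eq:frictionless}
\big|\log\cK(t)-\Lambda_q(V_t)-\tfrac12X(t)\big|\le J(2+e^J)+c_0 .
\end{equation}

\subsection{Power weights and transaction costs}

Let $w>0$. For parameters $s\in(0,1)\cup(1,2)$ and $m>1$ put
\[
\theta=\frac{s}{|1-s|},\qquad c_0=\theta w,\qquad b=mc_0,\qquad
\chi(s)=
\begin{cases}
0,&\text{if } s<1,\\
(s-1)^3/(2-s),&\text{if } s>1.
\end{cases}
\]

\begin{proposition}
\label{prop:cost}
For all sufficiently small $w$ there is a prudent strategy $\cP_w^{s,m}$
such that, for every path,
\begin{align}
\log\cK(T)\ge{}&(1-s^2)\int_{c_0}^b\frac{V(c)}{c^2}\,dc
-(1-s)\Big(\frac{V(c_0)}{c_0}-\frac{V(b)}b\Big)\nonumber\\
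&-\big(\chi(s)+o(1)\big)\frac{V(c_0)}{c_0}-O(1).
\label{eq:guarantee}
\end{align}
The terms $o(1)$ and $O(1)$ refer to $w\downarrow0$ with $s,m$ fixed, and
they do not depend on the path.
\end{proposition}

\begin{proof}
Take $a=c_0/s$ and $q(c)=\tilde s/c$, where
$\tilde s=c_0/(2\sinh(a/2))=s+O(w^2)$. Then $J=O(1)$. Note that $a=c_0+w$
if $s<1$, and $a=c_0-w$ if $s>1$.

Put $y(c)=c\,r(c)$. We have $y(b)=\tilde s$. Between the entries
$cy'=y-\tilde s^2$, so $y$ moves towards $\tilde s^2$ as $c$ decreases. At
an entry $y$ is replaced by $\tilde s^2/y$. Therefore $y$ stays in the
closed interval $I$ with endpoints $1$ and $\tilde s^2$. If $n\ge1$,
differentiating (\ref{eq:rho}) gives
\begin{equation}
\label{eq:dpi}
\frac{d\pi}{dx}=\frac{2y-y^2-\tilde s^2}{\ell_n^2},
\qquad\text{with }\ y=\frac{\tilde s^2}{\ell_nr_n}\in I.
\end{equation}
If $n=0$, then $\pi$ is constant. Since $|h_\pm-q(c_0)|\le1$, it satisfies
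\begin{equation}
\label{eq:pi0}
\Big|\pi-\tilde s(1-\tilde s)\Big(\frac1{c_0}-\frac1b\Big)\Big|\le1 .
\end{equation}
In both cases (\ref{eq:M}) gives
\begin{equation}
\label{eq:dM}
\pm\frac{dM}{dx}=\frac W{\hat S}\Big(\frac{d\pi}{dx}+\pi^2\mp\pi\Big).
\end{equation}

\emph{The case $s<1$.} Take $\gamma=1$. When $Z$ moves, $\hat S$ is the ask
price in an up phase and the bid price in a down phase. If $n\ge1$, then
(\ref{eq:dpi}) gives $d\pi/dx\ge\tilde s^2(1-\tilde s^2)/b^2$, which exceeds
$1/4$ for small $w$. If $n=0$, then (\ref{eq:pi0}) gives $\pi\ge1$ for
small $w$. Hence (\ref{eq:dM}) is nonnegative, and $M(0)<0$. So Investor
buys only in up phases and sells only in down phases, always at the price
$\hat S$. Using $M$ itself as the strategy, we get $\beta=W-M\hat S$. Both
the bid and the ask price lie in $[e^Z,e^{Z+a}]$. As in the frictionless
case, it follows that $\cK\ge W\min\{1,\rho/h_\pm\}\ge We^{-J-a/2}$.

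\emph{The case $s>1$.} Take $\gamma=e^w$. When $Z$ moves, $\hat S$ is now the
bid price in an up phase and the ask price in a down phase. A trade with
$\pm dM<0$ takes place at $\hat S$, and by (\ref{eq:pi0}) so does the
initial purchase. A trade in the other direction costs at most $w'\hat S$ more
per unit, where $w'=e^w-1$. We pay for these trades by shrinking the whole
position. Since $c_0\rho\in I$, we have
\[
\pi\le\frac{\tilde s-1}{c_0}+1,\qquad
|\pi|\le\Pi:=\frac{\tilde s^2-\tilde s}{c_0}+1,\qquad
w'\Pi\to(s-1)^2<1 .
\]
Put $j=w'\Pi(\Pi+1)/(1-w'\Pi)$, so that $c_0j\to\chi(s)$, and let Investor
hold $M^*=e^{-jx}M$. By (\ref{eq:dpi}), $d\pi/dx\le0$. Hence by
(\ref{eq:dM}) the additional cost per unit of clock time is at most
\[
w'e^{-jx}W(\Pi^2+\Pi+j\Pi)=je^{-jx}W .
\]
Since $d(e^{-jx}W)=M^*d\hat S-je^{-jx}W\,dx$, his cash satisfies
$\beta+M^*\hat S\ge e^{-jx}W$. Closing the position costs, relative to its
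value at $\hat S$, at most $\pi(e^{c_0}-1)e^{-jx}W$ if $\pi\ge0$, and at
most $w'\Pi e^{-jx}W$ if $\pi<0$. Both amounts are at most
$(s-1+o(1))e^{-jx}W$. So $\cK\ge(1-s/2)e^{-jx}W$ for small $w$.

In both cases the strategy is prudent. Finally, $h\ge\tilde s/c_0$, and an
integration by parts in (\ref{eq:Lambda}) gives
\[
\Lambda_q(V)\ge(1-\tilde s^2)\int_{c_0}^b\frac{V(c)}{c^2}\,dc
-(1-\tilde s)\Big(\frac{V(c_0)}{c_0}-\frac{V(b)}b\Big).
\]
The integral and the last bracket both lie between $0$ and $V(c_0)/c_0$,
so replacing $\tilde s$ by $s$ costs $o(1)V(c_0)/c_0$. Also
$|\log(\hat S(T)/\hat S(0))|\le V(c_0)+a$. Now (\ref{eq:guarantee})
follows from (\ref{eq:W}).
\end{proof}

\subsection{Universal Investor by mixture of strategies}

As in \cite{TKT2}, a mixture removes the need to know the parameters.
Enumerate the pairs $(s,m)$ with rational coordinates, and assign the
initial capital $2^{-k}$ to the $k$-th pair. This account follows
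$\cP_w^{s,m}$ if $k\le1/w$ and $w$ is small enough for Proposition
\ref{prop:cost}. Otherwise it stays in cash. Call the resulting prudent
strategy $\cP_w^*$, and its final capital $\cK_w^*$. Then $\log\cK_w^*$
satisfies (\ref{eq:guarantee}) for every rational pair $(s,m)$, with a
different $O(1)$ term.

\section{Application to price paths with a given variation exponent}
\label{sec:rate}

Let $0<H<1$ and $p=1/H$. We first evaluate (\ref{eq:guarantee}). We then
construct paths on which no strategy does much better. The two results are
combined at the end of the section.

\subsection{Growth rates guaranteed by Investor}

If $V(c)=Cc^{1-p}$, the right-hand side of (\ref{eq:guarantee}) without
its error terms equals $Cw^{-p}g(s,m)$, where
\[
g(s,m)=\theta^{-p}\Big\{(1-m^{-p})\frac{(1-s)(1+s-p)}p-\chi(s)\Big\}.
\]
If $1<p<2$, then $p-1<s_p<1$ and $g(s_p,\infty)=G(H)$. We therefore put
$\uG(H)=G(H)$ for $H\ge1/2$, and
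\begin{equation}
\label{eq:uG}
\uG(H)=\sup_{1<s<2}\frac{(s-1)^{p+1}}{s^p}
\Big\{\frac{p-1-s}p-\frac{(s-1)^2}{2-s}\Big\}
\qquad\text{for } H<\tfrac12 .
\end{equation}
For $H\ne1/2$ there are rational pairs with $g(s,m)$ arbitrarily close to
$\uG(H)$. Taking $s$ close to $1$ in (\ref{eq:uG}) shows that $\uG(H)>0$.

\begin{theorem}
\label{thm:every}
Let $0<H<1$, $H\ne1/2$. For every continuous path whose logarithm has
variation exponent $1/H$,
\[
\limsup_{w\downarrow0}\frac{\log\cK_w^*}{V(w)/w}\ge\uG(H).
\]
If $V(c)\sim Cc^{1-1/H}$ as $c\downarrow0$, the same holds with $\liminf$.
\end{theorem}

\begin{proof}
The second assertion is immediate from (\ref{eq:guarantee}). For the
first, fix a rational pair and write $g=g(s,m)$. Put $w=e^{-t}$ and
$\psi(t)=w^{p-1}V(w)$. By Lemma \ref{lem:play}(d),
$\limsup_{t\to\infty}t^{-1}\log\psi(t)=0$. The main part of
(\ref{eq:guarantee}), multiplied by $w^p$, has the form
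$\int\psi(t-y)\,\nu_0(dy)$. Here $\nu_0$ is a signed measure on
$[\log\theta,\log m\theta]$ with total mass $g$.

Suppose that the $\limsup$ in the theorem is less than $g-3\delta$ for some
$\delta>0$. Obtain $\nu$ from $\nu_0$ by subtracting the mass $g-3\delta$ at
$0$ and the mass $\delta$ at $\log\theta$. The latter absorbs the $o(1)$
term. Then $\nu$ has total mass $2\delta$ and support in some interval
$[-L,L]$, and for some $t_0$
\begin{equation}
\label{eq:conv}
\int\psi(t-y)\,\nu(dy)\le O(e^{-pt}),\qquad t\ge t_0 .
\end{equation}
Fix $\lambda\in(0,1)$ with $(e^{\lambda L}-1)\|\nu\|\le\delta$, where
$\|\nu\|$ is the total variation. For large $t_1$ put
\[
Q=\int_{t_0}^\infty\psi(t)e^{-\lambda|t-t_1|}\,dt<\infty .
\]
Replacing $\psi(t)$ by $\psi(t-y)$, $|y|\le L$, changes this integral by at
most $(e^{\lambda L}-1)Q+O(e^{-\lambda t_1})$. Multiplying (\ref{eq:conv})
by $e^{-\lambda|t-t_1|}$ and integrating, we obtain
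$\delta Q\le O(e^{-\lambda t_1})$. On the other hand,
$\psi(t_1)\ge e^{-\lambda t_1/2}$ for arbitrarily large $t_1$. Since $V$ is
monotone, $\psi\ge e^{1-p}\psi(t_1)$ on $[t_1,t_1+1]$. For these $t_1$ we get
$Q\ge e^{-p}e^{-\lambda t_1/2}$, a contradiction.
\end{proof}

\subsection{Least favorable paths for Investor}

Fix $C>0$. For $0<\epsilon<1$ let $E(w,\epsilon)$ be the set of paths such
that
\[
\Big|\frac{V(c)}{Cc^{1-p}}-1\Big|\le\epsilon
\qquad\text{for all }c\in[\epsilon w,\,w/\epsilon].
\]
In this subsection we assume $p\ne2$, and we measure scales in units of $w$.
Put
\[
s=s_p,\qquad \sigma={\rm sign}(2-p),\qquad \theta=\frac s{|1-s|},\qquad
\alpha=\theta+\sigma=\frac\theta s .
\]
Define functions $q$ and $v$ on $(0,\infty)$ by
\[
q(u)=
\begin{cases}1/u,&u\le\alpha,\\ s/(u-\sigma),&u\ge\alpha,\end{cases}
\qquad
v(u)=
\begin{cases}A_1/u+A_2u^2,&u\le\alpha,\\ (u-\sigma)^{1-p},&u\ge\alpha,\end{cases}
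\]
where $A_1,A_2$ are chosen so that $v$ is continuously differentiable.
The function $q$ is continuous, and since $2s^2=p(p-1)$ we have
\begin{equation}
\label{eq:ode}
v''=2q^2v .
\end{equation}

Note that $3A_1=2\alpha v(\alpha)-\alpha^2v'(\alpha)>0$. With
$\xi(u)=A_2u^3/A_1$ we have $v=A_1(1+\xi)/u$ and $-v'=A_1(1-2\xi)/u^2$ on
$(0,\alpha]$. At $u=\alpha$ both are positive, and
\[
\frac{1-2\xi(\alpha)}{1+\xi(\alpha)}=\frac{p-1}s=\sqrt{\frac{2(p-1)}p}.
\]
Hence $-1<\xi<1/2$ on $(0,\alpha]$, and $\xi$ has the sign $\sigma$.

Define $\Gamma(u)>0$ by $(p-1)\Gamma(u)^{-p}=-v'(u)$. It is continuously
differentiable and strictly increasing, $\Gamma(0+)=0$, and
$\Gamma(u)=u-\sigma$ for $u\ge\alpha$. On $(0,\alpha]$, the derivative
$\Gamma'$ is a positive multiple of
\[
u^{2/p-1}\,(1+\xi)\,(1-2\xi)^{-1-1/p}.
\]
All three factors increase if $p<2$, and all three decrease if $p>2$.
Therefore
\begin{equation}
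\label{eq:Gamma}
\sigma\Gamma''\ge0,\qquad
\int_0^\alpha u\,\Gamma''(u)\,du=\alpha-\Gamma(\alpha)=\sigma .
\end{equation}

For a continuous function $Y$ with $Y(0)=0$, put $D_c=Y-Z_c[Y]\in[0,c]$ and
\begin{equation}
\label{eq:transform}
X=Y-\int_0^\alpha\Gamma''(u)\,D_{uw}\,du .
\end{equation}
The function $X$ is continuous, and $X(t)$ depends only on $Y$ up to time
$t$. By (\ref{eq:Gamma}), $0\le\sigma(Y-X)\le w$. Thus, with $S=e^X$,
\begin{equation}
\label{eq:band}
S\le\tilde S\le e^wS,\qquad\text{where }\ \tilde S=e^{Y+(1-\sigma)w/2}.
\end{equation}
The transformation turns a swing of size $uw$ into one of size
$\Gamma(u)w$, in the following sense.

\begin{lemma}
\label{lem:transform}
For every $u>0$,
\[
V^X(\Gamma(u)w)=\Gamma'(u)V^Y(uw)+\int_u^\infty\Gamma''(y)V^Y(yw)\,dy .
\]
\end{lemma}

\begin{proof}
By scaling we may take $w=1$. Write $Z_y=Z_y[Y]$ and put
$Z=\Gamma'(u)Z_u+\int_u^\infty\Gamma''(y)Z_y\,dy$. By Lemma
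\ref{lem:play}(b), $y\mapsto D_y$ is Lipschitz with derivative in $[0,1]$.
Since $\Gamma'(u)+\int_u^\infty\Gamma''=1$,
\[
X-Z=\Gamma'(u)D_u-\int_0^u\Gamma''(y)D_y\,dy
=\int_0^u\Gamma'(y)\frac{\partial D_y}{\partial y}\,dy .
\]
So $X-Z$ lies in $[0,\Gamma(u)]$. It equals $\Gamma(u)$ when $D_u=u$, and it
equals $0$ when $D_u=0$. Moreover $dZ=\mu^+-\mu^-$, where
\[
\mu^\pm=\Gamma'(u)\,dZ_u^\pm+\int_u^\infty\Gamma''(y)\,dZ_y^\pm\,dy .
\]
These measures are nonnegative. This is clear if $\Gamma''\ge0$, and if
$\Gamma''\le0$ it follows from $dZ_y^\pm\le dZ_u^\pm$. The same inequality
shows that $\mu^+$ is carried by $\{D_u=u\}$ and $\mu^-$ by $\{D_u=0\}$. By
Lemma \ref{lem:play}(a), $Z=Z_{\Gamma(u)}[X]$. Its total variation is the
total mass of $\mu^++\mu^-$.
\end{proof}

We shall take $e^Y$ to be a martingale. The frictionless strategies of
Section \ref{sec:strategy} then allow us to select a path of $Y$ with the
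required truncated variation.

\begin{proposition}
\label{prop:upper}
Let $p>1$, $p\ne2$, $0<\epsilon<1$ and $\delta>0$. If $w$ is small enough,
then for every prudent strategy there is a path in $E(w,\epsilon)$ on which
$\log\cK(T)\le(G(H)+2\delta)Cw^{-p}$.
\end{proposition}

\begin{proof}
Put $\kappa=Cw^{-p}$. For a path $Y$ write $\hat V(u)=V^Y(uw)/(\kappa w)$.

\emph{Step 1: the target.} By the definition of $\Gamma$,
\[
\Gamma'(u)v(u)+\int_u^\infty\Gamma''v\,dy=-\int_u^\infty\Gamma'v'\,dy
=\Gamma(u)^{1-p}.
\]
Choose $u_1<\alpha<u_2$ with $\Gamma(u_1)\le\epsilon$ and
$\Gamma(u_2)\ge1/\epsilon$. By Lemma \ref{lem:transform} there is an
$\eta>0$, independent of $w$, such that
\begin{equation}
\label{eq:target}
|\hat V-v|\le2\eta\ \text{ on }[u_1,u_2]
\quad\Longrightarrow\quad e^X\in E(w,\epsilon).
\end{equation}

For $b>u_2$ let $v_b$ solve (\ref{eq:ode}) with
\begin{equation}
\label{eq:bc}
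v_b(u_1)=v(u_1),\qquad v_b'(b)=-q(b)v_b(b).
\end{equation}
Let $v^*$ be the solution of (\ref{eq:ode}) which equals $(u-\sigma)^p$ for
$u\ge\alpha$. The solutions satisfying the second condition in
(\ref{eq:bc}) are the multiples of
\[
v+\frac{p-1-s}{p+s}\,(b-\sigma)^{1-2p}\,v^* .
\]
Hence for large $b$ the function $v_b$ exists and is unique. As
$b\to\infty$ it converges to $v$ locally uniformly, and $|v_b|\le3v$ on
$[\alpha,b]$.

For a polynomial $\phi$ with $\phi(u_1)=0$ define
\[
\cL_\phi(f)=\frac{f(u_1)}{u_1}-q(b)e^{\phi(b)}f(b)
-\int_{u_1}^b\Big\{q^2e^{2\phi}f+\Big(\frac{q'}q+\phi'\Big)f'\Big\}du .
\]
For $\phi=0$ the integrand equals $-(f/u)'$ on $[u_1,\alpha]$. Integrating
by parts on $[\alpha,b]$, we get
\[
\cL_0(v_b)=(1-s^2)\int_\alpha^b\frac{v_b(u)}{(u-\sigma)^2}\,du
-(1-s)\Big(\frac{v_b(\alpha)}\theta-\frac{v_b(b)}{b-\sigma}\Big).
\]
As $b\to\infty$ this tends to $\theta^{-p}(1-s)(1+s-p)/p=G(H)$. We fix $b$
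so large that $|v_b-v|\le\eta$ on $[u_1,u_2]$ and
$\cL_0(v_b)\le G(H)+\delta$.

\emph{Step 2: a random Market.} Let $Y(t)=B(t)-t/2$, $t\ge0$, where $B$ is a
standard Brownian motion. Let $\tau$ be the first time at which
$V^Y_t(u_1w)=\kappa w\,v(u_1)$. Up to time $\tau$ we have
$|Y|\le\kappa wv(u_1)+u_1w$, so $\tau$ is finite almost surely. From now on
$\hat V$ refers to $Y$ on $[0,\tau]$, so that $\hat V(u_1)=v(u_1)$.

Define $X$ by (\ref{eq:transform}), and let Market choose the path
$\exp X(\min\{\tau,t/(T-t)\})$, $0\le t\le T$. This change of time does not
affect $V$. By (\ref{eq:band}) and Lemma \ref{lem:cps}, every prudent
strategy satisfies $E\,\cK(T)\le1$.

Next consider frictionless trading in the asset $e^Y$. Use the strategy
(\ref{eq:M}) on the range of scales $[u_1w,bw]$, with the weight
\[
uw\longmapsto\frac{u_1}{2\sinh(u_1w/2)}\,q(u)e^{\phi(u)} .
\]
This weight has $a=u_1w$, as (\ref{eq:frictionless}) requires. Let
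$\cK^\phi$ be the capital at time $\tau$. The corresponding $J$ is bounded
as $w\downarrow0$, and $|Y(\tau)|=o(\kappa)$. Hence (\ref{eq:frictionless})
gives, for each $\phi$ and uniformly over the paths,
\begin{equation}
\label{eq:Kphi}
\log\cK^\phi=\kappa\big(\cL_\phi(\hat V)+o(1)\big).
\end{equation}
The capital process stopped at $\tau$ is a positive local martingale, and
by (\ref{eq:frictionless}) it is bounded for fixed $w$ and $\phi$. So
$E\,\cK^\phi=1$.

Let $\phi_1,\phi_2,\dots$ enumerate the polynomials in $u-u_1$ with rational
coefficients and no constant term. Comparing expectations, we see that for
every prudent strategy there is a path on which
\begin{equation}
\label{eq:choice}
\cK(T)+\sum_{k\ge1}2^{-k}\cK^{\phi_k}\le2\,\cK^0 .
\end{equation}

\emph{Step 3: identification of the selected paths.} Suppose that the
proposition fails along a sequence $w\downarrow0$. For each of these $w$
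take an offending strategy and a path satisfying (\ref{eq:choice}). Along a
subsequence, $\hat V(b)$ converges and the measures $-d\hat V$ converge
weakly on $[u_1,b]$ to a measure $\mu$. Put
$f(u)=\lim\hat V(b)+\mu((u,b])$. Then $\hat V\to f$ boundedly and almost
everywhere. By (\ref{eq:Kphi}) and (\ref{eq:choice}), each $\phi=\phi_k$
satisfies
\[
\int\phi'\,d\mu-\int_{u_1}^bq^2(e^{2\phi}-1)f\,du
-q(b)(e^{\phi(b)}-1)f(b)\le0 .
\]
Apply this to small rational multiples of $\phi$ of both signs. The linear
term must vanish, and since $\phi(u_1)=0$ this means
\[
\int\phi'\,d\mu=\int_{u_1}^b\phi'(u)
\Big\{q(b)f(b)+2\int_u^bq^2f\,dy\Big\}du .
\]
The functions $\phi_k'$ are dense in $C[u_1,b]$, so the expression in
braces is the density of $\mu$. In particular $\mu$ has no atoms, and
$f(u_1)=v(u_1)$. Thus $f$ solves (\ref{eq:ode}) and (\ref{eq:bc}), that is,
$f=v_b$.

Since the functions $\hat V$ are monotone and $v_b$ is continuous, the
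convergence is uniform. By (\ref{eq:target}) the selected paths eventually
lie in $E(w,\epsilon)$. The function $q'/q$ is bounded and has only one
discontinuity, so $\cL_0(\hat V)\to\cL_0(v_b)$. Now (\ref{eq:choice}) and
(\ref{eq:Kphi}) give $\log\cK(T)\le\kappa(G(H)+\delta+o(1))$, which
contradicts the choice of the strategies.
\end{proof}

\subsection{The value of the game}

The largest log capital which Investor can guarantee on $E(w,\epsilon)$ is
\[
\val(w,\epsilon)=\sup_{\cP\ \text{prudent}}\ \inf_{S\in E(w,\epsilon)}
\log\cK^{\cP}(T).
\]
It does not decrease when $\epsilon$ decreases.

Let $H\ne1/2$. If $[\theta,m\theta]\subset[\epsilon,1/\epsilon]$, then
Proposition \ref{prop:cost} gives
$\liminf_{w\downarrow0}w^p\val(w,\epsilon)\ge C(g(s,m)-O(\epsilon))$, and
$g(s,m)$ can be taken arbitrarily close to $\uG(H)$. Proposition
\ref{prop:upper} gives $\limsup_{w\downarrow0}w^p\val(w,\epsilon)\le CG(H)$
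for every $\epsilon$.

If $H=1/2$, then $G(H)=0$, and holding cash shows that $\val\ge0$. Let $S$ be
a geometric Brownian martingale with $\langle X\rangle_T=C$. For a continuous
semimartingale $c\,TV(c)\to\langle X\rangle_T$ almost surely
\cite[Theorem 1]{LM}, so $P(E(w,\epsilon))\to1$. By Lemma \ref{lem:cps},
$\val(w,\epsilon)\le-\log P(E(w,\epsilon))\to0$.

Finally, as $p\to2$ we have $s_p-1\sim\frac34(p-2)$ and
$p-1-s_p\sim\frac14(p-2)$. Hence $G(H)\sim\frac{27}{512}(p-2)^4$. For $p$
slightly larger than two, taking $s=s_p$ in (\ref{eq:uG}) gives
\[
\frac{\uG(H)}{G(H)}\ge1-\frac{p(s_p-1)^2}{(2-s_p)(p-1-s_p)}=1-O(p-2).
\]
We have proved the following theorem.

\begin{theorem}
\label{thm:main}
Let $C>0$, and let $G$ and $\uG$ be given by (\ref{eq:G}) and
(\ref{eq:uG}).
\begin{itemize}
\item[(a)] If $1/2\le H<1$, then
\[
\lim_{\epsilon\downarrow0}\liminf_{w\downarrow0}w^{1/H}\val(w,\epsilon)
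=\lim_{\epsilon\downarrow0}\limsup_{w\downarrow0}w^{1/H}\val(w,\epsilon)
=C\,G(H).
\]
For $H>1/2$ the strategies $\cP_w^{s_p,m}$ attain this value in the limit
$m\to\infty$.
\item[(b)] If $0<H<1/2$, then both iterated limits lie in
$[C\,\uG(H),\,C\,G(H)]$, and $\uG(H)>0$.
\item[(c)] As $H\to1/2$ from either side,
$\uG(H)\sim G(H)\sim\frac{27}2\big(H-\frac12\big)^4$.
\end{itemize}
\end{theorem}

\section{Discussions}
\label{sec:discussions}

For $H>1/2$ the cost selects the scale which had to be prescribed in
\cite{TKT2}. The optimal strategies ignore all swings smaller than
$c_0=ws_p/(1-s_p)$. Near $H=1/2$ this threshold is about $w/(3|H-1/2|)$,
which explains the fourth power in Theorem \ref{thm:main}(c). The gain
per swing is of order $(H-1/2)^2$, as it is without costs. But the number
of swings large enough to pay for the spread is of order $c_0^{-2}$, and
this contributes the same factor again.

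The case $H<1/2$ is not completely solved here. A contrarian Investor would
like to sell throughout a rise. If he is highly leveraged, however, a long
rise reduces his capital and forces him to buy back part of his short
position. This is the term $\pi^2$ in (\ref{eq:dM}). It helps a trend
follower and hurts a contrarian, and it is the source of the correction
$\chi(s)$. We have not tried to make this correction as small as possible,
and we do not claim that either bound in Theorem \ref{thm:main}(b) is exact.

The paths in Proposition \ref{prop:upper} depend on $w$. Thus for $H>1/2$
the constant $G(H)$ cannot be improved in any guarantee which uses only the
approximate power law at scales comparable with the cost. We have not proved
that a single path is least favorable for all small costs at once.

For fractional Brownian motion, $V(c)\sim Cc^{1-1/H}$ almost surely with a
constant $C>0$ (\cite[Section 3]{Picard}; see also \cite{DLMP}). So in the
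fractional Black--Scholes model with $H\neq1/2$, Theorem \ref{thm:every} gives
$\liminf_{w\downarrow0}w^{1/H}\log\cK_w^*\ge C\,\uG(H)$ almost surely. An
Investor who knows the distribution may do better, because he can also use
the durations of the swings. Theorem \ref{thm:main} measures what can be
earned from the scaling of their sizes alone.

\appendix
\section{Properties of the play operator and reduction to finitely many
trades}

We first prove Lemma \ref{lem:play}. The properties in (a) are clear from
the construction. If $Z$ and $Z'$ both have them, then $(Z-Z')\,dZ\le0$ and
$(Z'-Z)\,dZ'\le0$. So $(Z-Z')^2$ is nonincreasing, and $Z=Z'$.

For (b) put $Z'=Z_d[Z_c]$. Since $Z_c$ is piecewise monotone, $Z'$ either
rests or moves together with $Z_c$. Hence $dZ'^\pm\le dZ_c^\pm$. Moreover
$0\le X-Z'\le c+d$. The measure $dZ'^+$ is carried by the set where
$Z_c=Z'+d$ and $X=Z_c+c$, and $dZ'^-$ by the set where $Z'=Z_c=X$. By (a),
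$Z'=Z_{c+d}$.

For (c), the increments of $X$ and $Z_c$ differ by at most $c$, which gives
the first inequality. For the second, take the partition formed by time $0$
and the times of the extreme values of $X$ in the successive phases.

For (d) let $r>1$. The inequality $(y-c)^+\le c^{1-r}y^r$ for $y\ge0$ shows
that finite $r$-variation implies $TV(c)=O(c^{1-r})$. The identity
$y^r=r(r-1)\int_0^\infty(y-c)^+c^{r-2}\,dc$ shows that the $r$-variation is
at most $r(r-1)\int_0^\infty TV(c)c^{r-2}\,dc$. Since $TV(c)=0$ for large
$c$, the assertion follows from (c).

Finally we show that finitely many trades suffice. The upper bounds need no
change. For the lower bounds, note that our strategies are continuous after
time $0$. Let $M$ be such a prudent strategy, with capital $\cK$, and let
$A(t)$ be its total variation on $[0,t]$. Put $t_0=0$. Let $t_{i+1}$ be the
first time $t$ at which the oscillation of $e^wS$ on $[t_i,t]$ equals
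$(1+A(t))^{-2}$. There are finitely many such times. Let Investor hold
$M(t_i)$ on $[t_i,t_{i+1})$.

An order which $M$ places at time $t$ is thereby delayed, and during the
delay its price changes by at most $(1+A(t))^{-2}$. The total loss is at most
$\int(1+A)^{-2}\,dA\le1$. Executing the orders which are still pending at a
given time could only lower the capital at that time. So the delayed
strategy has capital at least $\cK-1$. Putting half of the initial capital
into it and keeping the other half in cash gives a prudent strategy with
finitely many trades and capital at least $\cK/2$.

\begin{thebibliography}{99}

\bibitem{Autran}
A.~Autran. Singular tracking of fractional Brownian motion under
proportional costs. arXiv:2611.01727, 2026.

\bibitem{BS}
M.~Brokate and J.~Sprekels. \emph{Hysteresis and Phase Transitions}.
Springer, New York, 1996.

\bibitem{CPSY}
C.~Czichowsky, R.~Peyre, W.~Schachermayer and J.~Yang. Shadow prices,
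fractional Brownian motion, and portfolio optimisation under transaction
costs. \emph{Finance and Stochastics}, 22, 161--180, 2018.

\bibitem{DLMP}
P.~Das, R.~{\L}ochowski, T.~Matsuda and N.~Perkowski. Level crossings of
fractional Brownian motion. arXiv:2308.08274, 2023.

\bibitem{Dolinsky}
Y.~Dolinsky. High-frequency exponential-utility maximization under
fractional Brownian motion. arXiv:2608.05357, 2026.

\bibitem{FG}
P.~A.~Ferrari and D.~Gabrielli. BBS invariant measures with independent
soliton components. arXiv:1812.02437, 2018.

\bibitem{Guasoni}
P.~Guasoni. No arbitrage under transaction costs, with fractional Brownian
motion and beyond. \emph{Mathematical Finance}, 16, 569--582, 2006.

\bibitem{GRS}
P.~Guasoni, M.~R\'asonyi and W.~Schachermayer. Consistent price systems and
face-lifting pricing under transaction costs. \emph{Annals of Applied
Probability}, 18, 491--520, 2008.

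\bibitem{LM}
R.~M.~{\L}ochowski and P.~Mi{\l}o\'s. On truncated variation, upward
truncated variation and downward truncated variation for diffusions.
\emph{Stochastic Processes and their Applications}, 123, 446--474, 2013.

\bibitem{Picard}
J.~Picard. A tree approach to $p$-variation and to integration.
\emph{Annals of Probability}, 36, 2235--2279, 2008.

\bibitem{PW}
J.~Pitman and M.~Winkel. Growth of the Brownian forest. \emph{Annals of
Probability}, 33, 2188--2211, 2005.

\bibitem{SV}
G.~Shafer and V.~Vovk. \emph{Probability and Finance: It's Only a Game!}
Wiley, New York, 2001.

\bibitem{TKT1}
K.~Takeuchi, M.~Kumon and A.~Takemura. A new formulation of asset trading
games in continuous time with essential forcing of variation exponent.
\emph{Bernoulli}, 15, 1243--1258, 2009.

\bibitem{TKT2}
K.~Takeuchi, M.~Kumon and A.~Takemura. Multistep Bayesian strategy in
coin-tossing games and its application to asset trading games in continuous
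time. arXiv preprint, February 2008.

\bibitem{Vovk}
V.~Vovk. Continuous-time trading and the emergence of probability.
\emph{Finance and Stochastics}, 16, 561--609, 2012.

\end{thebibliography}

\end{document}
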